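# A short proof of the Klein–Yohai theorems on iterative M-estimators for location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klein and Yohai (1979) proved that a class of iterations for location M-estimators converges almost surely for all large samples, and that the limit is consistent and asymptotically normal. They assume a continuous distribution, a continuous and piecewise smooth score, a strongly consistent start, local integrability conditions and a contraction condition. We give a short proof that rests on one lemma and two identities for a difference quotient. It also covers their estimator with a preliminary scale. For the asymptotic normality of that estimator we use the integrability condition that appears in their proof, and we show by example that the weaker printed condition is insufficient.

**1. Introduction.** Suppose that $x_1,x_2,\ldots$ are independent with common distribution $F(x-\theta)$. An M-estimator of $\theta$, in the sense of Huber (1964), is a root of

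$$\sum_{i=1}^n\psi(x_i-t)=0. \tag{1.1}$$

When $\psi$ is not monotone there may be several roots, and the algorithm decides which one is used. Given a function $r$ and a starting value $\hat\theta_{n,0}$, consider

$$\hat\theta_{n,j+1}=\hat\theta_{n,j}+\sum_{i=1}^n\psi(x_i-\hat\theta_{n,j})\Big/\sum_{i=1}^n r(x_i-\hat\theta_{n,j}). \tag{1.2}$$

Let $\hat\theta_n=\lim_j\hat\theta_{n,j}$ if all the iterates are defined and converge, and $\hat\theta_n=\hat\theta_{n,0}$ otherwise. The choice $r=\psi'$ gives Newton's method, $r(x)=\psi(x)/x$ gives iterated weighted means, and $r=1$ with Huber's $\psi$ gives iterated winsorization.

If a scale estimator $s_n$ is available, the equation and the iteration become

$$\sum_{i=1}^n\psi((x_i-t)/s_n)=0, \tag{1.3}$$

$$\tilde\theta_{n,j+1}=\tilde\theta_{n,j}+s_n\sum_{i=1}^n\psi((x_i-\tilde\theta_{n,j})/s_n)\Big/\sum_{i=1}^n r((x_i-\tilde\theta_{n,j})/s_n), \tag{1.4}$$

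and $\tilde\theta_n$ is defined by the same rule.

Collins (1976) treated Newton's method for smooth $\psi$ and for distributions that are normal in the center. Klein and Yohai (1979) treated (1.2) and (1.4) in general, allowing corners in $\psi$ and jumps in $r$. Under the assumptions listed in Section 2 they obtained convergence, strong consistency, and a normal limit, which for (1.2) has variance

$$V(\psi,F)=\int\psi^2\,dF\Big/\Big(\int\psi'\,dF\Big)^2 .$$

Klein and Yohai (1981) went on to the linear model, and Clarke (1986) described the regions from which Newton's method converges. We have not seen the full texts of these two papers. Jiang, Luan and Wang (2007) proved linear convergence of an iteration for smooth longitudinal models. Jacod and Sørensen (2018) review the existence and limit theory of consistent roots for continuously differentiable estimating functions. Neither of these last two works covers the present assumptions.

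The difficulty is that the map iterated in (1.2) may be discontinuous, so it need not be a contraction. Klein and Yohai therefore freeze the denominator and prove that the resulting maps are contractions uniformly in the frozen value. They then apply Banach's theorem and a result on compositions of contractions with a common fixed point. This takes eight lemmas, among them a uniform law of large numbers from Yohai (1974). Normality is deduced from a theorem of Huber (1967).

In this paper we locate the root first and compare each iterate with it. One step multiplies the error by one minus the ratio of a difference quotient to the averaged denominator, so jumps in the denominator cause no trouble. The same difference quotient gives the existence of the root, its consistency and its limit law. Beyond calculus, the proofs of the theorems use only dominated convergence, the strong law, the central limit theorem and Slutsky's lemma.

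The individual devices are classical. Finding a root by a change of sign and linearizing there goes back to Cramér (1946). For the use of difference quotients with M-estimators see Serfling (1980, Section 7.2). The shrinking neighborhoods in Lemma 2.1 come from Wald (1949). Estimating only the distance to the fixed point is the idea of Ostrowski's attraction theorem (Ortega and Rheinboldt (1970, Chapter 10)). Our contribution is to combine them so that the contraction lemmas and Huber's theorem are no longer needed.

**2.** We keep the numbering of Klein and Yohai for the assumptions and theorems. For the estimator $\hat\theta_n$ the assumptions are as follows.

A.1 – $\psi$ is continuous everywhere and continuously differentiable off a finite set. Where the derivative does not exist, $\psi'$ is set to $0$.

A.2 – $F$ has no atoms, and $\int\psi\,dF=0$.

A.3 – For some $\delta_0>0$ and each $h\in\{\psi,\psi',r\}$, the function $\sup_{|t|\le\delta_0}|h(x-t)|$ is $F$-integrable.

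A.4 – $r$ has finitely many discontinuities, and $\gamma=\int r\,dF\ne0$.

A.5 – With $\alpha=\int\psi'\,dF$, the number $\rho=1-\alpha/\gamma$ satisfies $|\rho|<1$.

A.6 – $\hat\theta_{n,0}\to\theta$ a.s.

A.7 – $\int\psi^2\,dF<\infty$.

**Theorem 2.1.** *Under* A.1–A.6:

(i) $\hat\theta_n\to\theta$ *a.s.*

(ii) *Almost surely, for all sufficiently large $n$, the iterates* (1.2) *are defined and converge to $\hat\theta_n$, and $\hat\theta_n$ solves* (1.1).

**Theorem 2.2.** *Under* A.1–A.7, *$\sqrt n(\hat\theta_n-\theta)$ has the limit law $\mathcal N(0,V(\psi,F))$.*

For $\tilde\theta_n$, call a function $h$ *locally dominated* if the supremum of $|h((x-t)/s)|$ over $(t,s)$ in some neighborhood of $(0,s_0)$ is $F$-integrable. Here $s_0$ is the constant in B.0.

B.0 – $s_n\to s_0>0$ a.s.

B.1 – A.1 holds.

B.2 – $F$ has no atoms, and $\int\psi(x/s_0)\,dF(x)=0$.

B.3 – $\psi$, $\psi'$ and $r$ are locally dominated.

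B.4 – $r$ has finitely many discontinuities, and $\gamma=\int r(x/s_0)\,dF(x)\neq0$.

B.5 – With $\alpha=\int\psi'(x/s_0)\,dF(x)$, the number $\rho=1-\alpha/\gamma$ satisfies $|\rho|<1$.

B.6 – $\tilde\theta_{n,0}\to\theta$ a.s.

B.7 – $\int\psi^2(x/s_0)\,dF(x)<\infty$.

B.8 – $s_n-s_0=O_P(n^{-1/2})$.

B.9 – $\int x\psi'(x/s_0)\,dF(x)=0$.

B.10 – The function $g(y)=y\psi'(y)$ is locally dominated.

**Theorem 2.3.** *Under* B.0–B.6:

(i) $\tilde\theta_n\to\theta$ *a.s.*

(ii) *Almost surely, for all sufficiently large $n$, the iterates* (1.4) *are defined and converge to $\tilde\theta_n$, and $\tilde\theta_n$ solves* (1.3).

**Theorem 2.4.** *Under* B.0–B.10, *$\sqrt n(\tilde\theta_n-\theta)$ has the limit law $\mathcal N(0,V(\psi(\cdot/s_0),F))$.*

Klein and Yohai also require equivariance in A.6, B.0 and B.6, a bounded $\psi'$ in A.7, and a bounded $\psi$ in B.7. None of these is needed. Their B.10 is printed with $\psi'$ in place of $g$, and so repeats part of B.3. This is evidently a misprint: their proof uses the condition stated here, and the remark at the end shows that the printed condition does not suffice.

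We treat both estimators at once. In case A put $s_n=s_0=1$ and $S=\{1\}$. In case B put $S=(0,\infty)$. Replace the observations and the iterates by their images under $x\mapsto(x-\theta)/s_0$, and $s_n$ by $s_n/s_0$. This preserves the recursion, so we may take $\theta=0$ and $s_0=1$. Write $t_{n,j}$ for the iterates and $T_n$ for the estimator in either case, and put

$$M_nh(t,s)=\frac1n\sum_{i=1}^nh((x_i-t)/s),\qquad t\in\mathbb R,\ s\in S.$$

**Lemma 2.1.** *Let $F$ have no atoms and let $h$ have finitely many discontinuities. Suppose that $|h((x-t)/s)|\le H(x)$ for all $x$ and all $(t,s)\in\mathbb R\times S$ near $(0,1)$, where $H$ is $F$-integrable. Then, with probability one,*

$$M_nh(t,s)\to\int h\,dF\quad\text{as } n\to\infty,\ t\to0,\ s\to1 \text{ jointly}.$$

*Proof.* Let $U_k=\{(t,s)\in\mathbb R\times S:|t|<1/k,\ |s-1|<1/k\}$, and let $w_k(x)$ be the diameter of the set $\{h((x-t)/s):(t,s)\in U_k\}$. A small change in $x$ can be absorbed in $t$, so $w_k$ is lower semicontinuous and hence measurable. We have $w_k\le2H$ for large $k$, and $w_k(x)\to0$ wherever $h$ is continuous. Thus $\int w_k\,dF\to0$. Now

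$$\sup_{(t,s)\in U_k}\Big|M_nh(t,s)-\int h\,dF\Big|\le\Big|M_nh(0,1)-\int h\,dF\Big|+\frac1n\sum_{i=1}^nw_k(x_i).$$

By the strong law, almost surely the right side tends to $\int w_k\,dF$ for every large $k$. Let $k\to\infty$. ∎

We use the mean value theorem in the following form. If $f$ is continuous on an interval and differentiable off a finite set, then each difference quotient of $f$ is a convex combination of values of $f'$ at intermediate points outside that set. To see this, cut the interval at the exceptional points.

*Proof of Theorems 2.1 and 2.3.* Put $G_n(t)=s_nM_n\psi(t,s_n)$ and $R_n(t)=M_nr(t,s_n)$. The equation to be solved is $G_n(t)=0$, and the iteration is $t\mapsto t+G_n(t)/R_n(t)$. Define $D_n(t,u)$ by

$$G_n(t)=G_n(u)-(t-u)D_n(t,u), \tag{2.1}$$

with $D_n(t,t)=\alpha$. The function $G_n$ is continuous, and $-G_n'(t)=M_n\psi'(t,s_n)$ off a finite set. Lemma 2.1, applied to $\psi$, $r$ and $\psi'$, and the mean value theorem therefore give, with probability one,

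$$G_n(0)\to0,\qquad R_n(t)\to\gamma,\qquad D_n(t,u)\to\alpha\qquad(n\to\infty,\ t,u\to0). \tag{2.2}$$

Fix a sample sequence for which (2.2) holds and $t_{n,0}\to0$, and fix $q$ with $|\rho|<q<1$. Since $|\rho|<1$, we have $\alpha\ne0$. By (2.2) there is a $\delta>0$ such that, for all large $n$ and all $|t|,|u|\le3\delta$,

$$D_n(t,u)/\alpha\ge\tfrac12,\qquad R_n(t)\neq0,\qquad |1-D_n(t,u)/R_n(t)|\le q. \tag{2.3}$$

For large $n$ we also have $|t_{n,0}|\le\delta$ and $|G_n(0)|<|\alpha|\delta/2$. The two numbers $G_n(\pm\delta)=G_n(0)\mp\delta D_n(\pm\delta,0)$ then have opposite signs, so $G_n$ has a zero $z_n\in(-\delta,\delta)$. Two uses of (2.1) give

$$z_n=G_n(0)/D_n(z_n,0), \tag{2.4}$$

$$t+\frac{G_n(t)}{R_n(t)}-z_n=\Big(1-\frac{D_n(t,z_n)}{R_n(t)}\Big)(t-z_n),\qquad |t|\le3\delta. \tag{2.5}$$

The interval $|t-z_n|\le2\delta$ contains $t_{n,0}$ and lies in $[-3\delta,3\delta]$. By (2.3), (2.5) and induction, all the iterates are defined, stay in this interval, and satisfy

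$$|t_{n,j}-z_n|\le q^j|t_{n,0}-z_n|.$$

Hence $T_n=z_n$, which proves (ii). By (2.3) and (2.4), $|T_n|\le2|G_n(0)|/|\alpha|\to0$, which proves (i). ∎

*Proof of Theorems 2.2 and 2.4.* By (2.4), (2.2) and part (i), almost surely

$$\sqrt n\,T_n=\sqrt n\,G_n(0)/D_n(T_n,0)\ \text{ for large } n,\qquad D_n(T_n,0)\to\alpha. \tag{2.6}$$

By Slutsky's lemma it remains to show that $\sqrt n\,G_n(0)$ has the limit law $\mathcal N(0,\int\psi^2dF)$. In case A this is the central limit theorem.

In case B, the continuous function $s\mapsto M_n\psi(0,s)$ has derivative $-M_ng(0,s)/s$ off a finite set. By B.9, B.10 and Lemma 2.1, almost surely this expression tends to $0$ as $n\to\infty$ and $s\to1$. The mean value theorem gives

$$M_n\psi(0,s_n)=M_n\psi(0,1)+\varepsilon_n(s_n-1),\qquad\varepsilon_n\to0\ \text{a.s.}$$

By B.8, therefore, $\sqrt n\,G_n(0)=s_n\big(n^{-1/2}\sum_{i=1}^n\psi(x_i)+o_P(1)\big)$, and the central limit theorem applies again. Returning to the original units multiplies the variance by $s_0^2$, which gives $V(\psi(\cdot/s_0),F)$. ∎

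**Remark.** The following example, which is not used above, shows that Theorem 2.4 fails under the printed form of B.10.

Let $K=\{4^k:k\ge2\}$. Choose a continuously differentiable $\psi$, with $\psi$ and $\psi'$ bounded, such that:

- $\psi(x)=x$ on $[-2,2]$, $\psi=0$ on $(-\infty,-3]$, and $\psi\ge0$ on $[3,\infty)$;
- for $x\geq3$, $\psi(x)=0$ if $\operatorname{dist}(x,K)\le1$, and $\psi(x)=1$ if $\operatorname{dist}(x,K)\ge2$.

Let $\theta=0$ and let $F$ be symmetric. Let $|x_1|$ be uniform on $[0,1]$ with probability $3/4$, and uniform on $[4^k-1,4^k+1]$ with probability $2^{-k-1}$ for each $k\ge2$. Take $r=1$, start from the sample median, and let $s_n$ be $3/4$ of the sample interquartile range.

The quartiles of $F$ are $\pm2/3$, and the density there is $3/8$. Thus $s_n\to1$ a.s., and $\sqrt n(s_n-1)$ has a nondegenerate normal limit (Serfling (1980, Section 2.3)). Also $\int\psi\,dF=\int x\psi'\,dF=0$ and $\rho=1/4$. All the printed assumptions hold, including those of boundedness and equivariance.

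With probability tending to one, $n^{-2/3}\le|1/s_n-1|\le1/4$. On this event $s_n\psi(x_i/s_n)$ equals $x_i$ when $|x_i|\le1$ and is nonnegative otherwise. If moreover $n$ is large and $x_i>n^{3/4}$, then division by $s_n$ moves $x_i$ by at least $3$ and at most $x_i/4$. It follows that $\operatorname{dist}(x_i/s_n,K)\ge2$, so $\psi(x_i/s_n)=1$.

The number $N_n$ of observations exceeding $n^{3/4}$ is binomial, with mean at least a positive constant times $n^{5/8}$. Hence, with probability tending to one,

$$\sqrt n\,G_n(0)\ge n^{-1/2}\sum_{i\le n,\ |x_i|\le1}x_i+s_nN_n/\sqrt n,$$

and the right side tends to $+\infty$ in probability. Since (2.6) needs only B.0–B.6, we conclude that $\sqrt n\,\tilde\theta_n\to+\infty$ in probability.

**References**

Clarke, B. R. (1986). *Asymptotic Theory for Description of Regions in Which Newton-Raphson Iterations Converge to Location M-estimators*, J. Statist. Plann. Inference **15**, 71-85.

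Collins, J. R. (1976). *Robust Estimation of a Location Parameter in the Presence of Asymmetry*, Ann. Statist. **4**, 68-85.

Cramér, H. (1946). *Mathematical Methods of Statistics*, Princeton Univ. Press.

Huber, P. J. (1964). *Robust Estimation of a Location Parameter*, Ann. Math. Statist. **35**, 73-101.

Huber, P. J. (1967). *The Behavior of Maximum Likelihood Estimates Under Nonstandard Conditions*, Proc. Fifth Berkeley Symp. Math. Statist. Prob. **1**, 221-233.

Jacod, J. and Sørensen, M. (2018). *A Review of Asymptotic Theory of Estimating Functions*, Stat. Inference Stoch. Process. **21**, 415-434. arXiv:1711.10900.

Jiang, J., Luan, Y. and Wang, Y.-G. (2007). *Iterative Estimating Equations: Linear Convergence and Asymptotic Properties*, Ann. Statist. **35**, 2233-2260.

Klein, R. and Yohai, V. J. (1979). *Asymptotic Behavior of Iterative M-estimators for Location*, Bol. Soc. Bras. Mat. **10**, 27-42.

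Klein, R. and Yohai, V. J. (1981). *Asymptotic Behavior of Iterative M-estimators for the Linear Model*, Comm. Statist. Theory Methods **10**, 2373-2388.

Ortega, J. M. and Rheinboldt, W. C. (1970). *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*, Wiley.

Wald, A. (1949). *Note on the Consistency of the Maximum Likelihood Estimate*, Ann. Math. Statist. **20**, 595-601.

Yohai, V. J. (1974). *Robust Estimation in the Linear Model*, Ann. Statist. **2**, 562-567.
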